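# Coexistence of attracting dual-periodic states in $l_1$-norm minimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many attracting dual-periodic regimes one discrete-time $l_1$-norm minimisation problem with a scalar convolution constraint can have. For a second-order plant a single periodic dual solution serves, up to shift and sign, for all attracting initial states. In every order $l\ge3$ there is a non-empty open set of stable, minimum-phase plants in which a residual subset has infinitely many attracting regimes, of unbounded period.

*Keywords:* $l_1$-norm minimisation; Duality; Convolution constraints; Periodic attractors

## 1. Introduction

Consider a scalar linear discrete-time plant that must be brought to rest from a given initial state, the cost being the sum of the one norms of input and output. The optimal state evolves nonlinearly. Hill [6] identified special initial states, called dual-periodic, for which the dual solution is periodic and the primal solution can be written down. The attracting ones matter most since, degeneracies aside, each governs an open cone of initial states. In the problems he examined by computer there appeared to be at most one. He studied the apparent disappearance of such a state under a change of parameter in [5].

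We ask whether the convexity of the problem limits the number of attracting regimes. In order two it does. There is at most one non-degenerate attracting cycle, and it is the limit of the optimal solution from one particular initial state (Theorem 3). In every higher order there is no limit. On a non-empty open set of plants, a generic plant in the sense of Baire has infinitely many (Theorem 6). We know of no earlier bound or coexistence theorem for this problem.

For $l_1$ control in general see [3]. Complicated dynamics has been produced in other convex problems by designing the cost or the constraints for the purpose [1,7,9]. Here the cost is fixed and only the plant coefficients can vary. Generic coexistence of infinitely many sinks was discovered for diffeomorphisms by Newhouse [8]. For piecewise-linear maps, infinitely many sinks occur at special parameter values in [4,10,11]. Those results concern maps given in advance, whereas here every orbit has to be proved optimal.

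We borrow three ideas from dynamics. An attracting cycle attracts a critical point, as in the theorems of Fatou and Singer [12]. Sinks are born near a tangency of a dissipative saddle [8]. Non-real eigenvalues along a heteroclinic cycle can be used to create tangencies [2].

## 2. Formulation

### 2.1. Terminology

Sequences are indexed from zero, and $y=(y_k)$ is identified with the series $\sum y_kz^k$. Real polynomials of degree less than $l$ are identified with $\mathbb R^l$. For a polynomial $f$ and a bounded sequence $\alpha$, put $(f^T\alpha)_k=\sum_jf_j\alpha_{k+j}$. A set is *residual* if it contains a countable intersection of dense open sets.

### 2.2. Problem description

A *plant of order $l$* is a pair $(d,n)$ of coprime real polynomials, without zeros on the unit circle, whose larger degree is $l$. These plants form a dense open subset of $\mathbb R^{2l+2}$. Throughout, $l\ge2$. For an initial state $b\in\mathbb R^l$ the problem is
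$$\mathcal P(b):\qquad \min_{y,x\in l_1}\ \|y\|_1+\|x\|_1\quad\text{s.t.}\quad dy+nx=b .$$
The states along a feasible solution are given by $b^{(0)}=b$ and
$$b^{(k+1)}=\big(b^{(k)}-y_kd-x_kn\big)/z,\qquad d_0y_k+n_0x_k=b^{(k)}(0). \tag{1}$$
The tail of an optimal solution from time $k$ is optimal for $\mathcal P(b^{(k)})$. Replacing that tail by any other optimal solution of $\mathcal P(b^{(k)})$ preserves optimality.

## 3. Duality and attracting states

### 3.1. The dual problem

For $\alpha\in l_\infty$ put $y^*=d^T\alpha$ and $x^*=n^T\alpha$. The dual problem is
$$\mathcal D(b):\qquad \max_{\alpha\in l_\infty}\ \langle b,\alpha\rangle\quad\text{s.t.}\quad \|y^*\|_\infty\le1,\ \ \|x^*\|_\infty\le1 .$$
Feasible $(y,x)$ and $\alpha$ are *aligned* if $y_ky_k^*=|y_k|$ and $x_kx^*_k=|x_k|$ for all $k$. Since $\langle b,\alpha\rangle=\langle y,y^*\rangle+\langle x,x^*\rangle$, aligned solutions are both optimal. In that case $\alpha$ is aligned with every optimal solution of $\mathcal P(b)$.

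### 3.2. Bases and attractors

A *basis* of length $p$ is a choice of $p$ of the variables $y_0,\dots,y_{p-1},x_0,\dots,x_{p-1}$ for which the first $p$ scalar constraints have a unique solution when the other variables are zero. It induces a linear map $G:b\mapsto b^{(p)}$. Repeating the basis periodically gives the *basic solution* from $b$.

**Definition 1.** A state $v\neq0$ is *dual-periodic* for a basis if $Gv=\lambda v$ with $0\le\lambda<1$, and the basic solution from $v$ is aligned with a feasible $p$-periodic $\alpha$. It is *attracting* if $\lambda$ is simple and exceeds the modulus of every other eigenvalue of $G$. It is *strict* if all basic variables are non-zero and the dual inequalities belonging to the non-basic variables are strict.

For attracting states this agrees with Definition 1 of [6], with eigenvalues counted by multiplicity. Indeed, the basic solution of the circulant program used there is $(1-\lambda)^{-1}$ times the first period of ours. The basis may be repeated to make $p\ge2l$.

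An attracting state has $\lambda>0$, so none of the states on its optimal trajectory is zero. Its *cycle* is the finite set of lines $\mathbb Rb^{(k)}$ spanned by these states.

**Definition 2.** An *attractor* is the cycle of a strict attracting state. Its *period* is the number of lines in it.

**Proposition 1.** *Let $v$ be strict and attracting, with dual solution $\alpha$. If the basic solution from $b$ is aligned with $\alpha$, then each of its tails is the only optimal solution for its initial state. The alignment holds for all $b$ in an open cone containing $v$.*

**Proof.** Basic solutions lie in $l_1$ because $G$ has spectral radius $\lambda<1$. Any optimal solution of $\mathcal P(b)$ is aligned with $\alpha$. By strictness its non-basic variables vanish, so it is the basic solution. Uniqueness passes to tails by Section 2.2.

The matrices $\lambda^{-j}G^j$ are bounded and fix $v$. For $b$ near $v$, all the states $\lambda^{-j}G^jb$ are therefore near $v$, and the basic solutions from $b$ and $v$ have the same signs. $\square$

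## 4. Second-order plants

Call time $k$ *idle* if $y_k=x_k=0$. By (1), the state after an idle time has degree at most $l-2$. In any order, every attracting cycle attracts such a state.

**Proposition 2.** *Let $v$ be attracting, with dual solution $\alpha$. There is a state whose basic solution is aligned with $\alpha$, has an idle time, and eventually has the same signs as the basic solution from $v$. The lines spanned by its states have the cycle of $v$ as their limit set.*

**Proof.** If the solution from $v$ has an idle time, take $v$ itself. Otherwise, since there are $p$ basic variables in $p$ steps, there is exactly one at each time and it is non-zero. Write $\beta_k(b)$ for the basic variable at time $k$ in the basic solution from $b$.

Take $w\ne0$ in the $G$-invariant complement of $\mathbb Rv$. The ratios $\beta_k(w)/\beta_k(v)$ tend to zero, because $G^jw=o(\lambda^j)$. They are not all zero, because $w\neq0$. Choose $k$ at which the ratio has greatest modulus, and choose $t$ with $\beta_k(v+tw)=0$. Then $\beta_j(v+tw)/\beta_j(v)$ is non-negative for all $j$ and tends to $1$. Also $\lambda^{-j}G^j(v+tw)\to v$. Hence $v+tw$ has the required properties. $\square$

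**Theorem 3.** *Let the plant have order two.*

*(a) The cycle of every attracting state is the limit set of the lines along an optimal solution of $\mathcal P(1)$.*

*(b) If $\alpha$ is a periodic dual solution for one attracting state, then every attracting state has a shift of $\alpha$ or of $-\alpha$ as an optimal dual solution.*

*(c) There is at most one attractor. If there is one, then $\mathcal P(1)$ has a unique optimal solution, and every attracting state, strict or not, lies on that attractor.*

**Proof.** In Proposition 2 the state after the idle time is a constant polynomial. It is non-zero, since otherwise the optimal tail would vanish. Dividing the tail by this constant gives an optimal solution of $\mathcal P(1)$, which proves (a).

This solution is aligned with a shift $\alpha'$ of $\pm\alpha$. Hence $\alpha'$ is aligned with every optimal solution of $\mathcal P(1)$, including the one obtained from any other attracting state $v'$. Up to shift and sign, that solution eventually has the signs of the basic solution from $v'$. This proves (b).

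If $v$ is strict, Proposition 1 shows that $\mathcal P(1)$ has only one optimal solution. Then (c) follows from (a). $\square$

In order two, therefore, the search over bases for an attractor can be replaced by the study of the single equation $dy+nx=1$.

## 5. Plants of order three or more

### 5.1. A sign rule for optimality

We build bases from three blocks, and denote each block and its induced map by the same letter.

- $Y$ is one step at which only $y_k$ is basic.
- $X$ is one step at which only $x_k$ is basic.
- $T$ has three steps. Both variables are basic at the first (a *double step*), only $y_k$ is basic at the second, and the third is idle.

Thus $Yb=(b-b(0)d/d_0)/z$, and $X$ is given by the same formula with $n$. The map $T$ is defined when its three equations are non-singular. Products are read from right to left in order of time. We shall always have $d_0,n_0>0$.

Consider a product that starts with $Y$ and ends with $T$, and an initial state $b$. Suppose that all basic variables are non-zero, and that the two variables at each double step have the same sign. Let $\sigma_k$ be the sign of the basic variables at time $k$, with $\sigma_k=0$ at idle times. Just after the last step, let $\sigma_k$ be the sign of the constant term of the final state, also supposed non-zero.

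**Definition 3.** Under these conditions, $b$ is *admissible* for the product if
$$\sigma_k(\sigma_{k+1}+\sigma_{k+2})\ \begin{cases}=2&\text{when only }x_k\text{ is basic},\\ =1&\text{at a double step},\\ \le0&\text{when only }y_k\text{ is basic}.\end{cases}\tag{2}$$

Admissibility is preserved under concatenation and under multiplication of $b$ by a non-zero scalar. For a fixed product it is an open condition on $(d,n,b)$.

**Proposition 4.** *Suppose that, for some $0<\eta<0.01$, the polynomial $e=(n-d)/\eta$ satisfies*
$$\|d-1\|_1<0.01,\qquad \|e-(z^2+z-1)\|_1<0.01 .\tag{3}$$
*If $v$ is admissible for a product $G$, and $Gv=\lambda v$ with $0<\lambda<1$, then $v$ is a strict dual-periodic state.*

**Proof.** The sequence $\sigma$ is $p$-periodic. On $p$-periodic sequences with the supremum norm, define
$$(L\alpha)_k=\begin{cases}(d^T\alpha)_k&\text{if }y_k\text{ is basic},\\ (n^T\alpha)_k&\text{if only }x_k\text{ is basic},\\ (e^T\alpha)_{k-2}&\text{if }k\text{ is idle}.\end{cases}$$
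Put $(L_0\alpha)_k=\alpha_k+\alpha_{k-1}-\alpha_{k-2}$ at idle times, and $(L_0\alpha)_k=\alpha_k$ otherwise. Then $\|L_0^{-1}\|\le3$, and $L_0\sigma=\sigma$ by the middle case of (2).

By (3), $\|n-1\|_1<0.05$, so $\|L-L_0\|<0.05$ and $\|L^{-1}\|<4$. Thus $\alpha=L^{-1}\sigma$ satisfies $\|\alpha-\sigma\|_\infty<0.2$. It follows that
$$\big|(e^T\alpha)_k-(\sigma_{k+1}+\sigma_{k+2}-\sigma_k)\big|<0.62 .$$
Now use $x^*-y^*=\eta\,e^T\alpha$ together with (2).

- If only $y_k$ is basic, then $y_k^*=\sigma_k$ and $-4<\sigma_k(e^T\alpha)_k<0$, so $|x_k^*|<1$.
- If only $x_k$ is basic, then $x^*_k=\sigma_k$ and $0<\sigma_k(e^T\alpha)_k<2$, so $|y_k^*|<1$.
- At a double step, $(e^T\alpha)_k=0$, so $x_k^*=y_k^*=\sigma_k$.
- At an idle time, $|y_k^*|$ and $|x_k^*|$ are less than $0.2+0.06$.

Hence $\alpha$ is feasible and aligned with the basic solution, with strict inequalities off the basis. $\square$

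### 5.2. Infinitely many attractors

It remains to find admissible dominant eigenvectors. Fix $l\ge3$ and put
$$\begin{aligned}d^\circ&=(1+3z)(1+z+z^2)=1+4z+4z^2+3z^3,\\ n^\circ&=(1-z)(1+5z+13z^2)=1+4z+8z^2-13z^3 .\end{aligned}$$
We regard these as polynomials of degree at most $l$. The equations defining $T$ have determinant $-4$ at this pair, so all three blocks are defined nearby. Put
$$Q=TX^2Y^2,\qquad G_{K,M}=Q^M\,TX^KY^K .$$

**Proposition 5.** *There is an open neighbourhood $\mathcal V$ of $(d^\circ,n^\circ)$ in $\mathbb R^{2l+2}$ with the following property. For each $m$, the pairs for which some $G_{K,M}$ with $K\ge m$ has a simple, positive, strictly dominant eigenvalue with an admissible eigenvector form a dense open subset of $\mathcal V$.*

The proof is in the Appendix. During the long runs of $Y$ and $X$, non-real eigenvalues turn two planes through angles $K\theta$ and $K\psi$. Changes of order $1/K$ in the plant set these angles at will. We choose them so that the direction expanded by $Q$ is returned to a direction that $Q$ contracts more strongly.

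**Theorem 6.** *For every $l\ge3$ there is a non-empty open set $\mathcal U$ of plants of order $l$, with all zeros of $d$ and $n$ outside the closed unit disc, such that every plant in a residual subset of $\mathcal U$ has attractors of arbitrarily large period. In particular, each of these plants has infinitely many attractors.*

**Proof.** We may assume that $\|Y\|,\|X\|,\|T\|\le A$ on $\mathcal V$, with $A\ge1$. For $0<\varepsilon<1/A$ put $\eta=4\varepsilon^2$ and
$$d_\varepsilon(z)=d^\circ(\varepsilon z),\qquad n_\varepsilon(z)=n^\circ(\varepsilon z)+4\varepsilon^2(z-1).$$
Then
$$\frac{n_\varepsilon-d_\varepsilon}{\eta}=z^2+z-1-4\varepsilon z^3,\qquad n_\varepsilon(z/\varepsilon)=n^\circ(z)+4\varepsilon z-4\varepsilon^2 .$$
Fix $\varepsilon$ so small that $\eta<0.01$, that $(d_\varepsilon,n_\varepsilon)$ satisfies (3), and that $(d_\varepsilon(z/\varepsilon),n_\varepsilon(z/\varepsilon))\in\mathcal V$. Let $\mathcal U$ consist of the plants of order $l$ that satisfy (3) with this $\eta$ and have $(d(z/\varepsilon),n(z/\varepsilon))\in\mathcal V$. This set is open and non-empty. The assertion about zeros follows from $\|d-1\|_1<1$ and $\|n-1\|_1<1$.

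Passing from the pair in $\mathcal V$ to the plant multiplies $y_k$ and $x_k$ by $\varepsilon^k$. It therefore preserves admissibility. It also multiplies the eigenvalues of a product of length $p$ by $\varepsilon^p$, which makes their moduli less than one.

Intersect the sets of Proposition 5 over all $m$. By Proposition 4, every plant in a residual subset of $\mathcal U$ has strict attracting states for products $G_{K,M}$ with $K$ arbitrarily large.

For $K\ge3$, a run of $K$ blocks $X$ occurs exactly once in $G_{K,M}$. By the uniqueness in Proposition 1, states at different times within one period therefore span different lines. The attractor has period $2K+7M+3$. $\square$

**Corollary 7.** *(a) For every $m$, the plants with at least $m$ attractors include a dense open subset of $\mathcal U$, and hence include plants with rational coefficients.*

*(b) For each plant in a residual subset of $\mathcal U$, and each $m$, there is an open cone of initial states on which the optimal solution is unique and rational, with $x$ having a denominator of degree greater than $m$.*

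**Proof.** The residual set constructed above is dense, and each of the attractors constructed persists under small changes of the plant. This gives (a).

For (b), take the cone of Proposition 1 for an attractor with $K\ge m$. The solution is rational by the Cayley–Hamilton theorem. The sequence $x$ has infinitely many runs of $K$ zeros and infinitely many non-zero terms. It cannot eventually satisfy a linear recurrence of order at most $K$. $\square$

### 5.3. Examples

Two attractors can be exhibited by hand in order three. Take
$$d=(2-z)(3+z)^2,\qquad n=(2+z)(3-z)^2 .$$
The map $Y$ has eigenvalues $1/2,-1/3,-1/3$, with dominant eigenvector $(3+z)^2$. The constant sequence $\alpha_k=1/16$ gives $y^*_k=1$ and $x_k^*=3/4$, so this state is strict and attracting. The substitution $z\mapsto-z$ exchanges $d$ and $n$. It gives a second attractor, spanned by $(3-z)^2$, with basis $X^2$.

In order two, take $d=(2-z)(3+z)$ and $n=(3-z)(5+z)/3$. The states $3+z$ and $5+z$ are attracting for $Y$ and $X$ respectively, and both have the dual solution $\alpha_k=1/4$. Neither is strict, so strictness cannot be omitted from Theorem 3(c). If $n$ is halved, the first state becomes strict, and the bound of one attractor is attained.

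## 6. Conclusions

The apparent uniqueness of the attracting dual-periodic regime is a theorem in order two. From order three onwards, infinitely many attractors coexist for a residual subset of an open set of plants. A single plant can then require recurrences of unbounded order, each on an open cone of initial states.

The genericity proved here is topological. We do not know whether the plants with infinitely many attractors have positive measure, and the proof does not supply one with rational coefficients.

## Appendix A. Proof of Proposition 5

Openness is clear, since all the conditions are open for a fixed product. We prove density.

Call $(d^\circ,n^\circ)$ the *base pair*. The neighbourhood $\mathcal V$ will be shrunk finitely many times. The words *close* and *small* refer to errors that can be made as small as desired by shrinking $\mathcal V$ and then taking $K$ large. We fix a norm $|\cdot|$ on $\mathbb R^l$ and write $\mathbb R^3$ for the polynomials of degree at most two.

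### A.1. The maps $Y$ and $X$

The characteristic polynomials of $Y$ and $X$ are $t^ld(1/t)/d_0$ and $t^ln(1/t)/n_0$. On $\mathcal V$ there are therefore smoothly varying decompositions
$$\mathbb R^l=\mathbb Ra\oplus C\oplus E_Y=\mathbb Rs\oplus U\oplus E_X,\qquad a(0)=s(0)=1,$$
invariant under $Y$ and $X$ respectively, with the following spectra.

- $Y$ has eigenvalue $-\Lambda$ on $a$, and eigenvalues $re^{\pm i\theta}$ on the plane $C$.
- $X$ has eigenvalue $\xi$ on $s$, and eigenvalues $\rho e^{\pm i\psi}$ on the plane $U$.
- The eigenvalues on $E_Y$ and $E_X$ are small.

At the base pair,
$$\Lambda=3,\quad r=\xi=1,\quad\theta=2\pi/3,\quad\rho=\sqrt{13},\quad a=1+z+z^2,\quad s=1+5z+13z^2 .$$
There $C$ consists of the multiples of $1+3z$ in $\mathbb R^3$, and $\mathbb Ra\oplus C=\mathbb Rs\oplus U=\mathbb R^3$.

The powers of $Y/r$ on $E_Y$, and of $X/\xi$ on $E_X$, are uniformly bounded. The powers of $-Y/\Lambda$, and those of $\xi X^{-1}$ on $\mathbb Rs\oplus U$, are close to their base values uniformly in the exponent. This holds because each of the last two maps has a simple eigenvalue $1$ and the rest of its spectrum strictly inside the unit circle.

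### A.2. The map $Q$

At the base pair, start $Q$ from $b_h=1+(3-h)z$. By (1), the basic variables are
$$y_0=1,\quad y_1=-1-h,\quad x_2=4h,\quad x_3=1-12h,$$
$$y_4=149h-\tfrac{37}4,\quad x_4=\tfrac{33}4-130h,\quad y_5=72h-4,$$
and
$$Qb_h=-(2425h-151)\,b_{h'},\qquad h'=\frac{7059h-441}{2425h-151}.\tag{A.1}$$
For $h\in I=[0.0624,0.0625]$ the signs are $(+,-,+,+,+,+,0)$, followed by $-$. So $b_h$ is admissible for $Q$. The map $h\mapsto h'$ takes $I$ onto $[-1.62,\,1/3]$.

Let $P^\circ$ be the plane of polynomials of degree at most one. By (A.1), $Q$ has characteristic polynomial $t^2+6908t+3516$ on $P^\circ$, with roots
$$\mu_1\approx-6907.5,\qquad \mu_2\approx-0.509 .$$
The eigenvector $q$ for $\mu_2$ has $h\in I$, and the eigenvector for $\mu_1$ has $h\approx2.9$. The remaining eigenvalues of $Q$ are zero, since $Q$ lowers every degree greater than one.

On $\mathcal V$, continue $\mu_1,\mu_2,q$ smoothly. Let $\mathbb R^l=P\oplus E$ be the invariant decomposition in which $P$ belongs to $\mu_1,\mu_2$, and let $\pi$ be the projection onto $P$ along $E$. Let $f$ and $f_2$ be smoothly varying left eigenvectors for $\mu_1$ and $\mu_2$. We may assume that
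$$|\mu_2|>\tfrac12,\qquad|\mu_1/\mu_2|<2\cdot10^4,\qquad\|(Q|_E)^j\|\le \text{const}\cdot10^{-7j}.\tag{A.2}$$
Define the double cone
$$J=\{t\,\pi b_h:\ t\ne0,\ |h|\le\tfrac14\}\subset P.$$
The functional $f_2$ does not vanish on $J$.

We claim that there is $\kappa>0$ such that, throughout $\mathcal V$ and for all $M\ge1$,
$$Q^M\pi b\in J\ \text{ and }\ |b-\pi b|\le\kappa|\pi b|\quad\Longrightarrow\quad b\text{ is admissible for }Q^M.\tag{A.3}$$
At the base pair, $(Q|_P)^{-1}J$ lies in the interior of $J$ and consists of states admissible for $Q$. By compactness of the corresponding set of lines, both facts persist on $\mathcal V$. Admissibility also persists when a sufficiently small relative component in $E$ is added.

Under the hypothesis of (A.3), $Q^j\pi b\in(Q|_P)^{-1}J$ for $0\le j<M$. By (A.2), the relative size of the $E$-component of $Q^jb$ is at most a constant times $\kappa$. This proves the claim.

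### A.3. Connections between the blocks

*From $X$ to $Q$.* At the base pair put $w^\circ=X^2Y^2q$, with $q(0)=1$. Its basic variables under $T$ are positive, and $Tw^\circ=\mu_2q$ has negative constant term.

Invert $X$ on $\mathbb R^3$ and put $t_i=(X^{-i}w^\circ)(0)$. By Section A.2, the numbers $t_0=y_4+x_4$, $t_1=x_3$ and $t_2=x_2$ are positive. The Cayley–Hamilton theorem gives
$$13t_{i+3}=t_i+4t_{i+1}+8t_{i+2}.$$
Each term is a convex combination of its three predecessors, so
$$\inf_{i\ge0}t_i>0.\tag{A.4}$$
The limit of $t_i$ is the $s$-coordinate of $w^\circ$, which is therefore positive. Rescale $w^\circ$ so that this coordinate is $1$.

Put $g=fT$. At the base pair $g(w^\circ)=0$. Also $g\ne0$ on $\mathbb R^3$, since $T\mathbb R^3=P^\circ$. Hence $g|_U\ne0$. Choose a fixed functional $g'$ such that $g'(w^\circ)=0$ and $g,g'$ are independent on $U$.

On $\mathcal V$, the subspace $W=\ker g\cap\ker g'$ is a complement of $U$. Let $w\in W$ be the vector whose projection along $U$ onto $\mathbb Rs\oplus E_X$ is $s$. Then $w$ is close to $w^\circ$.

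*From $Y$ to $X$.* Put $u(b)=b(\rho^{-1}e^{-i\psi})$. By (1), $u(Xb)=\rho e^{i\psi}u(b)$. The real-linear map $u$ has kernel $\mathbb Rs\oplus E_X$ and takes $U$ isomorphically onto $\mathbb C$. On $U$ we may write
$$g=\operatorname{Re}(\gamma u),\qquad g'=\operatorname{Re}(\gamma'u),$$
where $\gamma,\gamma'\in\mathbb C$ are independent over $\mathbb R$.

At the base pair, $s=a+4z(1+3z)$. Thus $u(a)\ne0$ and $u|_C$ is an isomorphism, and both facts persist on $\mathcal V$. Let $c\in C$ be defined by $u(a+c)=0$. Then $c$ is close to $4z(1+3z)$, and $a+c$ is close to $s$. Let $\beta$, which is close to $1$, be the $s$-coordinate of $a+c$.

*From $Q$ to $Y$.* At the base pair, $b_0=1+3z$ lies in $C$, and the constant polynomial $1$ has $a$-coordinate $9/7$. Choose a smoothly varying basis $v_0,v_1$ of $P$, close to $b_0,\,7/9$, whose $a$-coordinates are $0$ and $1$. Then $v_0$ is interior to $J$, and its $E_Y$-component is small. Denote its $C$-component by $c_0$.

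At the base pair, $(Y^j1)(0)$ is the coefficient of $z^j$ in $1/d^\circ$. This equals $\frac97(-3)^j$ plus a term that repeats the values $-\frac27,-\frac17,\frac37$. By the uniform estimate in Section A.1, throughout $\mathcal V$ we have
$$(Y^jv_1)(0)\ne0\qquad\text{for all }j\ge0.\tag{A.5}$$

### A.4. Tuning the two angles

Fix any pair in $\mathcal V$. Consider the two-parameter family through it obtained by varying $\theta$ and $\psi$ in the real quadratic factors of $d$ and $n$. The other factors, and the moduli $r$ and $\rho$, are held fixed.

Write $Y|_C=r\,\Omega(\theta)$, where $\Omega$ is the group of rotations for the complex structure that $Y$ defines on $C$. At the fixed pair, choose $\Phi$ and $\Psi$ so that
$$\Omega(\Phi)c_0=c,\qquad\operatorname{Re}\big(\gamma e^{i\Psi}u(a)\big)=0 .$$
The first equation requires multiplying $v_0$ by a positive constant. This constant is bounded above and below on $\mathcal V$, so it does not affect Section A.3.

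Choose $\theta_K,\psi_K$ within $2\pi/K$ of the angles of the fixed pair, with $K\theta_K\equiv\Phi$ and $K\psi_K\equiv\Psi$ modulo $2\pi$. Put
$$\theta=\theta_K+\varphi/K,\qquad\psi=\psi_K+\chi/K,\qquad H=TX^KY^K,$$
and define
$$F_K(\varphi,\chi)=\rho^{-K}\big((-\Lambda)^{-K}fHv_1,\ r^{-K}fHv_0\big).$$
The decompositions of Section A.1 give
$$(-\Lambda)^{-K}Y^Kv_1=a+o(1),\qquad r^{-K}Y^Kv_0=\Omega(K\theta)c_0+o(1),$$
$$\rho^{-K}g(X^Kb)=\operatorname{Re}\big(\gamma e^{iK\psi}u(b)\big)+o(1)|b| .$$
The remainders and their first derivatives are exponentially small. For the parts in $E_Y$ and $E_X$ this follows from Cauchy's formula for powers of a matrix. The spectral data vary by $O(1/K)$, with $(\varphi,\chi)$-derivatives $O(1/K)$. Hence $F_K$ converges in $C^1$ on bounded sets to
$$F(\varphi,\chi)=\Big(\operatorname{Re}\big[\gamma e^{i(\Psi+\chi)}u(a)\big],\ \operatorname{Re}\big[\gamma e^{i(\Psi+\chi)}u(\Omega(\varphi)c)\big]\Big),$$
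with the data evaluated at the fixed pair.

Since $u(c)=-u(a)$, we have $F(0,0)=0$. The Jacobian there is triangular. The first component has non-zero $\chi$-derivative, because $\gamma u(a)\ne0$. The second has non-zero $\varphi$-derivative, because $u(\Omega'(0)c)$ and $u(c)$ are independent over $\mathbb R$.

For large $K$, therefore, $F_K$ has a non-degenerate zero, and this zero tends to $(0,0)$. Call the corresponding pair the *tuned pair*. It tends to the fixed pair as $K\to\infty$, and it satisfies
$$fH=0\quad\text{on }P.\tag{A.6}$$

### A.5. An admissible state for $H$

At the tuned pair put $v(\tau)=v_0+\tau(-r/\Lambda)^Kv_1$. For bounded $\tau$, the vector $r^{-K}Y^Kv(\tau)$ tends to $c+\tau a$. Consequently the affine function
$$\tau\mapsto(\rho r)^{-K}g'\big(X^KY^Kv(\tau)\big)$$
converges to $(\tau-1)\operatorname{Re}(\gamma'e^{i\Psi}u(a))$. The limiting slope is non-zero, because $\gamma$ and $\gamma'$ are independent. So the function has a zero $\tau_K\to1$.

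Put $v=v(\tau_K)$, which is interior to $J$ for large $K$, and define
$$\bar b=r^{-K}Y^Kv,\qquad\bar w=\xi^{-K}X^K\bar b .$$
Then $\bar b\to a+c$. By (A.6) and the choice of $\tau_K$, we have $\bar w\in W$. The projection of $\bar w$ along $U$ tends to $\beta s$, so $\bar w\to\beta w$. Thus $\bar b$ and $\bar w$ are close to the base vectors $s$ and $w^\circ$.

We now check the signs in each part of $H$.

*The block $T$.* Since $\bar w$ is close to $w^\circ$, its basic variables are positive and the next sign is negative. Moreover $T\bar w$ is close to a non-zero vector of $P^\circ$. Hence
$$\pi Hv\ne0,\qquad|Hv-\pi Hv|<\kappa|\pi Hv|.\tag{A.7}$$

*The run of $X$.* Let $\bar w'$ be the component of $\bar w$ in $\mathbb Rs\oplus U$. Let $\bar e$ be the component of $\bar b$ in $E_X$, which is small. For $0\le j<K$,
$$\xi^{-j}X^j\bar b=(\xi X^{-1})^{K-j}\bar w'+(X/\xi)^j\bar e .$$
By Section A.1, the constant term is close to $t_{K-j}$, uniformly in $j$. By (A.4), every $x$ in this run is positive. So (2) holds throughout the run and in $T$.

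*The run of $Y$.* For $0\le j<K$,
$$r^{-j}(Y^jv)(0)=\tau_K(-r/\Lambda)^{K-j}+A_K\cos(j\theta+\omega_K)+\delta_j .$$
The three terms come from $\mathbb Ra$, $C$ and $E_Y$. The first has modulus less than $1/2$, and $\delta_j$ is uniformly small. The amplitude $A_K$ is close to $8/\sqrt3$, because $4z(1+3z)/d^\circ$ has coefficients $(8/\sqrt3)\sin(2\pi j/3)$.

Since $\theta$ is close to $2\pi/3$, any three consecutive cosines include one above $0.4$ and one below $-0.4$. Any three consecutive values of $y$ therefore include both signs.

The last two values of $y$ have the signs of the base values
$$(Y^{-2}s)(0)=37/9,\qquad (Y^{-1}s)(0)=-13/3,$$
where $Y$ is inverted on $\mathbb R^3$. They are followed by positive values of $x$. Thus (2) holds throughout the run, provided no $y_j$ is zero. By (A.5), we can remove all zeros by adding an arbitrarily small multiple of $v_1$ to $v$. This preserves all the strict inequalities above.

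We now have a state $v$, interior to $J$, that is admissible for $H$ and satisfies (A.7).

### A.6. Closing the orbit

Keep $K$ fixed. For nearby members of the two-parameter family, continue $v$ by projecting it with $\pi$, and put
$$\tilde f_M=f-\Big(\frac{\mu_2}{\mu_1}\Big)^M\frac{f(v)}{f_2(v)}\,f_2 .$$
This functional vanishes on $E$ and on $(Q|_P)^{-M}v$, and it tends uniformly to $f$ as $M\to\infty$.

The zero of $F_K$ is non-degenerate. By the stability of the Brouwer degree, for all large $M$ there is a member of the family at which $\tilde f_MH=0$ on $P$. These members can be chosen to tend to the tuned pair.

At such a member, $Q^M\pi H$ maps $P$ into $\mathbb Rv$. Applying $f_2$ identifies the coefficient:
$$\mu_2^{-M}Q^M\pi Hb=\frac{f_2(Hb)}{f_2(v)}\,v\qquad(b\in P).\tag{A.8}$$
This rank-one map has eigenvector $v$, with eigenvalue $f_2(Hv)/f_2(v)$. By (A.6) and (A.7), the eigenvalue tends to a non-zero number $\nu$.

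Write $\mu_2^{-M}G_{K,M}=\mu_2^{-M}Q^MH$ in blocks with respect to $P\oplus E$. The block from $P$ to $P$ is (A.8). By (A.2), the block from $E$ to $P$ is $O((2\cdot10^4)^M)$, and the two blocks into $E$ are $O(10^{-6M})$. Conjugate by the map that multiplies the $E$-coordinates by $10^{5M}$. All blocks except (A.8) then tend to zero.

It follows that, for large $M$, the matrix $G_{K,M}$ has a simple, strictly dominant eigenvalue $\lambda=\mu_2^M(\nu+o(1))$, with an eigenvector $\tilde v_M\to v$. Since $\mu_2<0$, we may choose the parity of $M$ so that $\lambda>0$.

For large $M$, openness shows that $\tilde v_M$ is admissible for $H$ and satisfies (A.7). Also
$$Q^M\pi H\tilde v_M=\lambda\,\pi\tilde v_M\in J .$$
By (A.3), $H\tilde v_M$ is admissible for $Q^M$. Hence $\tilde v_M$ is admissible for $G_{K,M}$.

Taking first $K$ and then $M$ large places this pair as near as desired to the arbitrary pair fixed in Section A.4. This proves density. $\square$
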